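# How Often Does LSH-Apriori Miss a Frequent Itemset?

Claude

*Autonomous unpublished manuscript*

**Abstract.** LSH-Apriori mines frequent itemsets level by level, and may overlook each join of two itemsets with probability $\delta$. The known bound on the probability that it misses a given frequent itemset of size $l$ is $\delta2^l$. We ask how these errors actually propagate. With fresh hash functions at each level, the bound improves to $\delta l\ln l$. When this quantity is small, it is asymptotically the best bound that the per-join guarantee implies. If the joins fail independently, the errors stop accumulating: for every fixed $\delta\in(0,1)$, the miss probability is $(1+o(1))\,l\delta^{l-1}$. In this independent model we also show that the success probability per join needed to find a long itemset is $\Theta(1/(\ln\ln l)^2)$.

## 1 Introduction

The Apriori algorithm [1] builds frequent itemsets of size $j$ by joining pairs of frequent itemsets of size $j-1$. Bera and Pratap [5] proposed LSH-Apriori, which uses locality-sensitive hashing (LSH) to choose the pairs worth joining. Supports are still verified exactly, so the output has no false positives. However, a useful pair may be overlooked with probability $\delta$, and an itemset lost at one level is unavailable at the next. A union bound over all subsets shows that a frequent itemset of size $l$ is missed with probability at most $\delta2^l$ [5, Theorem 3].

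The algorithm also has a feature that works against this cascade. Every compatible pair is eligible for a join, and no candidate is discarded because one of its subsets is missing. An itemset of size $j$ therefore has up to $\binom j2$ chances to be generated. This suggests a question. *Do the errors of LSH-Apriori accumulate or correct themselves, and how unreliable can a join be before long itemsets are lost?*

### 1.1 Our contribution

The answer depends on how much randomness the joins share. The table gives the largest miss probability that is consistent with each join failing with probability at most $\delta$. The *core* of a join is the intersection of its two itemsets.

| Fresh randomness for | Worst-case miss probability | Range |
|---|---|---|
| no assumption | exactly $\min\{1,\binom l2\delta\}$ | all $l\ge2$ and $\delta$ |
| each level | $(1+o(1))\,\delta l\ln l$ | $l\to\infty$, $\delta l\ln l\to0$ |
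| each core | between $\delta l/2$ and $(1+\delta^2)\delta l/2$ | $\delta\le\min\{1/2,2/l\}$ |
| each join | $(1+o(1))\,l\delta^{l-1}$ | fixed $\delta\in(0,1)$, $l\to\infty$ |

The second row applies to LSH-Apriori as published, and its upper bound $\delta l\ln l$ holds for all $l$ and $\delta$. The lower bounds in the table concern the guarantee, and we do not claim that a particular hash family attains them.

Our main result concerns the last row. Let the joins succeed independently with probability $p=1-\delta$. We prove that the threshold for finding an itemset of size $l$ is

$$p=\Theta\!\left(\frac1{(\ln\ln l)^2}\right).$$

Below the threshold, the algorithm with high probability finds no subset of more than $(\ln l)^{11}$ items. Above it, as long as $\delta$ stays bounded away from $0$, the dominant way to fail is that some item loses all of its $l-1$ joins at level 2.

For small fixed $p$, the success probability is thus far from monotone in $l$. It falls to nearly $0$ and returns to nearly $1$ at size $\exp\exp(\Theta(p^{-1/2}))$. These results are asymptotic, and their constants are much too large for tuning an implementation.

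### 1.2 Related work

We know of no earlier improvement on the bound of [5]. Cohen et al. [9] and Campagna and Pagh [7] bound false negatives in the randomized search for similar pairs, where there is no cascade through levels. Sampling algorithms such as that of Riondato and Upfal [13] control all supports simultaneously and do not use the redundancy of joins.

The independent model is a random growth process, and its closest relatives come from percolation theory. In Catalan percolation [4, 12] and in random dyadic tilings [3], an object is also assembled from two smaller ones, but the critical probability is a positive constant. For polluted transitive closure from a connected unoriented graph of bounded degree, Gravner and Kolesnik [12] obtain the threshold $(\log n)^{-1/2+o(1)}$.

Growth from a rare local configuration goes back to the work of Aizenman and Lebowitz [2] on bootstrap percolation. An iterated logarithm appears there in three dimensions, as shown by Cerf and Cirillo [8]. We borrow this general strategy, but the theorems of these papers do not apply to our process. We also use a disjointness argument in the style of Erdős and Tetali [10], and a second moment calculation on the cube in the style of Fill and Pemantle [11].

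### 1.3 Organization of the paper

Section 2 describes LSH-Apriori as a random process. Section 3 treats joins that share their hash functions. Section 4 treats independent joins, below the threshold in Subsection 4.1 and above it in Subsection 4.2. Section 5 concludes. The proofs are in the Appendix.

## 2 Background

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $X$ | a fixed frequent itemset | $l$ | size of $X$ |
| $\delta$ | failure probability of a join | $p$ | $1-\delta$ |
| $Y-a$, $Y+a$ | $Y\setminus\{a\}$, $Y\cup\{a\}$ | $q_l(p)$ | probability of finding $X$ with independent joins |

### 2.1 LSH-Apriori as a random process

All subsets of $X$ are frequent, and only they can take part in generating $X$. The *facets* of a set $Y$ are the sets $Y-a$ with $a\in Y$. For distinct $a,b\in Y$, the *join* $(Y;a,b)=(Y;b,a)$ combines the facets $Y-a$ and $Y-b$. We call it a join *of* $Y$. Its *level* is $|Y|$ and its *core* is $Y-a-b$.

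A join is *closed* if the algorithm overlooks it, and *open* otherwise.

**Definition 1.** Every singleton is *found*. A larger set $Y$ is *found* if there is an open join $(Y;a,b)$ such that $Y-a$ and $Y-b$ are both found.

The found sets are exactly the subsets of $X$ that LSH-Apriori outputs. Two items are *neighbours* if their join at level 2 is open. An item with no neighbour is *isolated*.

**Lemma 1.** *If $Y$ is found and $x\in Y$, there is a chain of found sets from $\{x\}$ to $Y$ that adds one item at a time. In particular, for $l\ge 2$, $X$ is missed if some item is isolated.*

### 2.2 Degrees of independence

We use the per-join guarantee of [5, Lemma 2], under four successively stronger assumptions.

- **any:** Each join is closed with probability at most $\delta$.
- **level:** This bound holds conditionally on the run before the level of the join.
- **core:** In addition, under this conditioning, the groups of joins with different cores are independent.
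- **join:** In addition, under this conditioning, all joins of the level are independent.

Let $\mu_{\rm any},\mu_{\rm level},\mu_{\rm core},\mu_{\rm join}$ be the suprema of the probability of missing $X$ under these assumptions.

The Hamming and MinHash versions of LSH-Apriori draw new hash functions at each level, which gives **level**. Separate, independently drawn hash tables for each core give **core**. Testing each pair with its own random bits gives **join**, although one then loses the use of shared buckets.

Let $q_l(p)$ be the probability that $X$ is found when all joins are open independently with probability $p$. Opening a join never removes a found set, so a level-by-level coupling gives $\mu_{\rm join}=1-q_l(1-\delta)$.

### 2.3 Probabilistic tools

A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff).

With independent joins, given $d\ge2$ facets of a set, all joins between them are closed with probability

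$$(1-p)^{\binom d2}\le e^{-pd^2/4}.\tag{1}$$

We also use the BK inequality [6]. It states that the probability that several increasing events are certified by pairwise disjoint sets of open joins is at most the product of their probabilities.

## 3 Joins with shared hash functions

**Theorem 2.** *Let $l\ge2$ and $\Lambda=\delta l\sum_{j=2}^l1/j$, so that $\Lambda\le\delta l\ln l$. Then:*

*(a) $\mu_{\rm any}=\min\{1,\binom l2\delta\}$.*

*(b) $1-e^{-\Lambda}\le\mu_{\rm level}\le\Lambda$.*

*(c) For $\delta\le1/2$, $\ \min\{1,\delta l/2\}\le\mu_{\rm core}\le(1+\delta^2)\,\delta l/2$.*

In [5], the number of hash tables and the number of minwise hash functions are both proportional to $\log(1/\delta)$. To miss a given itemset of size $l$ with probability at most $\gamma$, the bound $\delta2^l$ requires this factor to be of order $l+\log(1/\gamma)$. By (b), order $\log(l/\gamma)$ suffices, with no change to the algorithm.

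## 4 Independent joins

From now on all joins are open independently with probability $p$. A set of size $j$ has about $pj^2/2$ open joins, so the levels below $p^{-1/2}$ form a bottleneck. We show that passing it requires a rare configuration of $\exp(\Theta(p^{-1/2}))$ open joins. Such a configuration occurs somewhere in $X$ once $\ln l$ is as large as this number.

### 4.1 Below the threshold

Let $R$ be a sufficiently large integer, and let $X_0$ be a set of $k=R\,2^{10R}$ items. Then $2^R\le k^{0.1}$ and $k\le2^{11R}$. In Lemmas 3–5 we work inside $X_0$ and assume

$$4R^2p\le2^{-200}.\tag{2}$$

For each found set of size at least 2, fix the first open join, in some fixed order, whose two facets are found. Call these facets its *parents*. Iterating gives its *ancestors*, among which we count the set itself.

A direct union bound over derivations allows about $k^2$ choices per join, which is too many. We extract a part of the derivation that has only $O(R^2)$ choices per join.

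**Definition 2.** A *step* $(Y,a,b)$ uses the join $(Y;a,b)$ and moves from $Y$ to $Y-a$. A *path* is a sequence of consecutive steps. A *comb of height $h$* at $U$ consists of:

- a *spine*, which is a path $(Y_j,a_j,b_j)$, $0\le j<h$, with $Y_0=U$;
- for each $j$, a *tooth*, which is a path of $h-j-1$ steps that starts at $Y_j-b_j$ and never removes $a_j$.

We say that tooth $j$ *protects* $a_j$. The spine protects no item.

**Definition 3.** For a family $\mathcal K$, let $N(Y)$ be the number of its members contained in $Y$. A step $(Y,a,b)$ is *$\mathcal K$-greedy* if $N(Y-a)\ge1$ and either $b$ is the protected item or $N(Y-b)\ge N(Y-a)$.

If $U$ is found and $h<|U|$, following the fixed joins gives a comb at $U$ whose joins are open and whose sets are ancestors of $U$. At each step, either the protected item forces the move or we may choose the parent with the smaller value of $N$. So a step can be made $\mathcal K$-greedy whenever both parents contain a member of $\mathcal K$.

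**Lemma 3.** *(a) A comb of height $h$ uses $\binom{h+1}2$ distinct joins.*

*(b) Let $\mathcal K$ be a nonempty family of sets of size $g$, and let $|Y|\le g+2R$. For a given protected item, or none, at most $|\mathcal K|^2(4R^2)^j$ paths of $j$ $\mathcal K$-greedy steps start at $Y$.*

To use this count we need small families $\mathcal K$. For $1\le i<k/R$, let $\mathcal K_i$ be a smallest family of sets of size $(i-1)R$ such that every found set of size $iR$ contains one of them. Ties are broken in a fixed order. Call $i$ *heavy* if $|\mathcal K_i|>\sqrt k$, and *light* otherwise.

**Lemma 4.** *With probability at least $1-\exp(-k^{1.15})$, fewer than $k^{0.8}$ indices are heavy.*

**Lemma 5.** *$q_k(p)\le\exp(-k^{1.1})$.*

The exponent in Lemma 5 is superlinear in $k$. This permits a union bound over all $k$-subsets of a much larger set.

**Theorem 6.** *There is an absolute constant $c>0$ such that, if $p\le c/(\ln\ln l)^2$, then with probability $1-o(1)$ no subset of $X$ with more than $(\ln l)^{11}$ items is found.*

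### 4.2 Above the threshold

In Lemmas 7–10, $l$ is sufficiently large and

$$A=2^{15},\qquad r=\left\lfloor\frac{\ln\ln l}{3A}\right\rfloor,\qquad p\ge r^{-2}.$$

**Definition 4.** Let $Z,B,S$ be disjoint. The set $S$ is *$h$-anchored at $(Z,B)$* if $Z\cup(B\setminus H)\cup S$ is found for every $H\subseteq B$ with $|H|\le h$.

The first lemma passes the bottleneck. It prescribes only $e^{O(r)}$ joins, although $B$ has at least $r^{11}$ items.

**Lemma 7 (Seeding).** *There are integers $K,K'$, depending only on $r$, with $1\le K'\le K$, $4\mid K$ and $r^{11}\le K\le r^{12}$, such that the following holds. Let $Z,B,\{z\}$ be disjoint, with $|Z|=K'$ and $|B|=K$. Conditionally on any outcome of the joins of subsets of $Z\cup B$, the set $\{z\}$ is $K/2$-anchored at $(Z,B)$ with probability at least $e^{-\sqrt{\ln l}}$.*

The next lemma says that anchored sets can be combined almost as though no join ever failed.

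**Lemma 8 (Merging).** *Let $Z,B,P$ be disjoint, and let $s$ be a positive integer with $|B|\ge4s$ and $p^2s\ge200\ln(|B|+|P|)$. Call a family $\mathcal F$ of nonempty subsets of $P$ admissible if every $S\in\mathcal F$ is $2s$-anchored at $(Z,B)$ or has at least $\max\{2,|S|/2\}$ facets in $\mathcal F$.*

*With probability at least $1-e^{-ps^2/32}$, the set $Z\cup B\cup S$ is found for every member $S$ of every admissible family. The bound holds conditionally on any outcome of the joins of those sets that do not contain $Z$ or have fewer than two items in $P$.*

Two rounds of merging produce a structure of polynomial size.

**Definition 5.** Let $D,V$ be disjoint, with $|D|=K+K'$ and $|V|=\lceil l^{0.9}\rceil$. A *nucleus* in $(D,V)$ is a pair of disjoint sets $M,Q\subseteq V$, with $|M|=4\lceil\ln^2l\rceil$ and $|Q|=\lceil l^{0.8}\rceil$, such that:

- (N1) $D\cup T\cup\{a\}$ is found for all $T\subseteq M$ and $a\in Q$;
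- (N2) $D\cup M\cup S$ is found for all nonempty $S\subseteq Q$.

**Lemma 9.** *Conditionally on any outcome of the joins of subsets of $V$, there is a nucleus in $(D,V)$ with probability at least $1-4e^{-pK^2/512}$.*

A nucleus can absorb an item even if that item has only one neighbour. Put $s_*=\lceil l^{0.6}\rceil$, and let $y\notin D\cup M\cup Q$. A neighbour $z\notin D\cup V$ of $y$ is a *helper* of $y$ if both $\{z\}$ and $\{y,z\}$ are $2s_*$-anchored at $(D\cup M,Q)$.

**Lemma 10.** *Condition on an outcome of the joins of subsets of $D\cup V$ for which $(M,Q)$ is a nucleus, and on the level-2 joins of $y$. If $y$ has $d$ neighbours outside $D\cup V$, then it has no helper with probability at most $\eta^d$, where $\eta=\exp(-l^{0.7})$.*

**Theorem 11.** *There is an absolute constant $C$ such that, for every fixed $\delta_0>0$ and uniformly over $\delta_0\le\delta\le1-C/(\ln\ln l)^2$,*

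$$1-q_l(1-\delta)=(1+o(1))\,l\delta^{l-1}.$$

*Moreover, the probability that $X$ is missed although no item is isolated is $o(\delta^l)$.*

Theorems 6 and 11, together with monotonicity in $p$, give the threshold.

**Corollary 12.** *As $l\to\infty$, we have $q_l(p)\to0$ if $p\le c/(\ln\ln l)^2$, and $q_l(p)\to1$ if $p\ge C/(\ln\ln l)^2$.*

## 5 Conclusion

We determined how the worst-case miss probability of LSH-Apriori depends on the randomness shared by its joins. With fresh hash functions at each level it is at most $\delta l\ln l$. With independent joins the algorithm corrects its own errors, down to a success probability of order $(\ln\ln l)^{-2}$ per join.

We have not determined whether this threshold has a sharp leading constant. We also leave open whether hashing with shared buckets can give a miss probability that tends to $0$ with $l$ at a fixed $\delta$.

## Appendix

### Proof of Lemma 1

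At least one of the two facets that generate $Y$ contains $x$. Pass to that facet and repeat. ∎

### Proof of Theorem 2

**(a)** Order the items of $X$. Every interval of length at least 2 has a join that combines its two maximal proper subintervals. If these $\binom l2$ joins are open, then $X$ is found. The union bound gives the upper bound.

Conversely, with probability $\min\{1,\binom l2\delta\}$, choose a uniformly random pair $\{x,y\}$ and close all joins $(Y;x,y)$. Leave all other joins open. Each join is closed with probability at most $\delta$. A smallest found set containing both $x$ and $y$ could only come from a join $(Y;x,y)$. So $X$ is missed whenever a pair is chosen.

**(b)** Let $f_j$ be the largest miss probability of a $j$-subset of $X$, so that $f_1=0$. Let $|Y|=j$, and let $d$ be the number of its found facets. Then $\mathbb E[j-d]\le jf_{j-1}$.

Conditionally on the earlier levels, $Y$ is missed with probability at most $\frac{j-d}{j-1}+\delta$. Indeed, the first term is at least 1 if $d\le1$, and some join is available if $d\ge2$. Hence

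$$\frac{f_j}j\le\frac{f_{j-1}}{j-1}+\frac\delta j,$$

and summing gives $f_l\le\Lambda$.

Conversely, do the following independently at each level $j$. With probability $\min\{1,\delta l/j\}$, choose a uniformly random item $x$ and close all joins of the $j$-sets containing $x$. Each join is closed with probability at most $\delta$. By Lemma 1, $X$ is missed if this happens at any level, which has probability at least $1-e^{-\Lambda}$.

**(c)** The joins of $Y$ have distinct cores. So $Y$ is missed with conditional probability at most $\delta^{\binom d2}$. For $2\le d\le j-1$ we have

$$\delta^{\binom d2}\le\frac1d\le\frac{j-d}{j-1}.$$

For every $d$, the conditional probability is therefore at most $\frac{j-d}{j-1}+\delta^{\binom j2}$. As in (b),

$$f_l\le l\sum_{j\ge2}\frac{\delta^{\binom j2}}j\le l\left(\frac\delta2+\frac{\delta^3}2\right).$$

For the lower bound, use the construction in (b) at level 2 only. All joins of that level have the same core. ∎

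### Proof of Lemma 3

**(a)** The sets in tooth $j$ contain $a_j$ and are smaller than $Y_j$. The spine sets smaller than $Y_j$ avoid $a_j$, and so do the sets in all later teeth. Hence all steps start at distinct sets. There are $h+\sum_{j<h}(h-j-1)=\binom{h+1}2$ steps.

**(b)** For $N(Y)\ge1$ we prove the bound $N(Y)^2(4R^2)^j$ by induction on $j$. If $N(Y)=0$, there is no greedy step. Double counting gives

$$\sum_{a\in Y}N(Y-a)=(|Y|-g)N(Y)\le2R\,N(Y).$$

Fix $a$ with $N(Y-a)\ge1$. At most $2RN(Y)/N(Y-a)$ items $b$ satisfy $N(Y-b)\ge N(Y-a)$. One of them is $a$ itself, so the same bound covers the choices of $b\ne a$ together with the protected item. The number of paths is therefore at most

$$\sum_{a:\,N(Y-a)\ge1}\frac{2RN(Y)}{N(Y-a)}\,N(Y-a)^2(4R^2)^{j-1}\le N(Y)^2(4R^2)^j.\qquad∎$$

### Proof of Lemma 4

We have $|\mathcal K_1|\le1$. Condition on the levels up to $iR$, which determine $\mathcal K_i$, and suppose that $|\mathcal K_i|\le k^3$. By Lemma 1, every found set of size at least $iR$ contains a member of $\mathcal K_i$.

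At most $k^{3+2R}$ sets $U$ of size $(i+1)R$ contain a member of $\mathcal K_i$. If such a $U$ is found, it has an open $\mathcal K_i$-greedy comb of height $R$. All joins of this comb lie above level $iR$. The comb has $R$ nonempty paths, so by Lemma 3 there are at most $k^{6R}(4R^2)^{\binom{R+1}2}$ possibilities for it. By (2), the conditional expected number $\nu$ of found sets of size $(i+1)R$ satisfies

$$\nu\le k^{3+8R}(4R^2p)^{R^2/2}\le2^{99R^2}\,2^{-100R^2}\le1.$$

For a found $U$ of this size, let $\Gamma(U)$ be the family of its ancestors of size greater than $iR$. Under our conditioning, the fixed joins of $\Gamma(U)$ certify that $U$ is found.

Take a maximal collection of sets $U$ whose families $\Gamma(U)$ are pairwise disjoint. By maximality, every found set of size $(i+1)R$ shares an ancestor of size greater than $iR$ with a member of the collection. It then also shares an ancestor of size $iR$ with that member. Each member has at most $2^R$ ancestors of size $iR$.

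So if $|\mathcal K_{i+1}|>n2^R$, then $n$ distinct events "$U$ is found" have disjoint certificates. The BK inequality gives

$$\Pr\big[\,|\mathcal K_{i+1}|>n2^R\ \big|\ \text{levels}\le iR\,\big]\le\frac{\nu^n}{n!}\le\frac1{n!}.\tag{3}$$

Taking $n=k^2$ in (3), we see that all $|\mathcal K_i|$ are at most $k^3$, except with probability $k/(k^2)!$.

Now take $n=\lfloor k^{0.4}\rfloor$, for which $n2^R\le\sqrt k$ and $1/n!\le e^{-k^{0.4}}$. Let $I$ be a fixed set of indices. By successive conditioning, the probability that all $|\mathcal K_i|\le k^3$ and all indices in $I$ are heavy is at most $e^{-|I|k^{0.4}}$. Summing over all $I$ with $|I|\ge k^{0.8}$, the total failure probability is at most

$$k/(k^2)!+2^k\exp(-k^{1.2})\le\exp(-k^{1.15}).\qquad∎$$

### Proof of Lemma 5

Suppose that $X_0$ is found and that fewer than $k^{0.8}$ indices are heavy. For light $i$, let $\mathcal K_i'$ consist of those members of $\mathcal K_i$ that lie in an ancestor of $X_0$ of size $iR$. Every ancestor of $X_0$ of size at least $iR$ contains a member of $\mathcal K_i'$. Put $\mathcal K'_{k/R}=\{X_0\}$.

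*Counting the families.* For light $i$, let $i^+$ be the next light index, or $k/R$ if there is none. A set $Z\in\mathcal K_i'$ lies in an ancestor of $X_0$ of size $i^+R$. That ancestor contains some $Z'\in\mathcal K'_{i^+}$, and so

$$|Z\triangle Z'|\le(i^+-i+2)R\le3(i^+-i)R.$$

Given $\mathcal K'_{i^+}$, there are thus at most $\sqrt k\,k^{3(i^+-i)R}$ possibilities for $Z$. Since $|\mathcal K_i'|\le\sqrt k$, there are at most $k^{4(i^+-i)R\sqrt k}$ possibilities for $\mathcal K_i'$. Altogether, the light indices and their families can be chosen in at most $2^kk^{4k^{1.5}}=2^{o(k^2)}$ ways.

*Counting the combs.* There is an open comb of height $k-R$ at $X_0$ with the following property. For every light $i$, its steps from sets of size in $(iR,(i+1)R]$ are $\mathcal K_i'$-greedy. This comb uses $n\ge k^2/3$ distinct joins.

Fix the light indices and their families. The comb has at most $k$ paths, and we cut each of them into at most $k/R$ segments at the multiples of $R$.

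- By Lemma 3, a light segment of $j$ steps has at most $k(4R^2)^j\le2^{11R}(4R^2)^j$ possibilities once its start is known.
- The heavy segments have at most $Rk^{1.8}$ steps in total, with at most $k^2$ possibilities each.

So there are at most $2^{11k^2+o(k^2)}(4R^2)^n$ such combs. Each is open with probability $p^n$. By (2), the probability that a suitable choice of families and an open comb exist is at most

$$2^{11k^2+o(k^2)}\,2^{-200k^2/3}\le2^{-k^2}.$$

Adding the failure probability from Lemma 4 proves the claim. ∎

### Proof of Theorem 6

Let $R=\lceil\log_2\ln l\rceil+1$ and $c=2^{-204}$. For large $l$ we have $R\le2\ln\ln l$, so (2) holds. Also $k^{0.1}\ge2\ln l$ and $k\le(\ln l)^{11}$.

By Lemma 5, some $k$-subset of $X$ is found with probability at most $l^k\exp(-k^{1.1})\le l^{-k}$. By Lemma 1, any larger found set contains a found $k$-subset. ∎

### Proof of Lemma 7

Put $m=\lceil5\log_2r\rceil$. Take disjoint blocks $B_0,\dots,B_m$ of sizes $K_i=A4^ir$. Write $B_{<i}$ and $B_{>i}$ for the unions of the earlier and of the later blocks. We take $B=B_m$ and $Z=B_{<m}$, and their sizes satisfy the stated bounds.

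*The prescribed joins.* Let $t_i=\lceil r2^{-i}\rceil$. Call $S\subseteq B_{>0}$ *sparse* if $|S\cap B_i|\le t_i$ for every $i\ge1$. The logarithm of the number of sparse sets is at most

$$\sum_{i=1}^mt_i\ln\frac{eK_i}{t_i}\le\sum_{i=1}^m(r2^{-i}+1)\ln(eA8^i)\le16r,$$

so there are at most $2^{K_0}$ of them.

Let $\mathcal P$ consist of the sets $\{z\}\cup T\cup S$ with $T\subseteq B_0$ and $S$ sparse. Then $|\mathcal P|\le4^{Ar}$. For each $Y\in\mathcal P$ with $|Y|\ge2$, prescribe one join, choosing it to keep $z$ in both facets when $|Y|\ge3$. If all prescribed joins are open, then all of $\mathcal P$ is found.

Since $4^{Ar}\le(\ln l)^{0.47}$, this event has probability at least $p^{4^{Ar}}\ge2e^{-\sqrt{\ln l}}$. We condition on it and show that $\{z\}$ is anchored with probability at least $1/2$. Below we use the randomness only of joins of sets containing $z$.

*Two rules.* Put $u=16r$ and $\epsilon=e^{-64}$. Call a set containing $z$ *strong* if it lies in $\mathcal P$ or has at least $u$ found facets. By (1), given the lower levels, the strong sets of a level are found independently, each with probability at least $1-\epsilon$.

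For $0\le i<m$ and a sparse $S\subseteq B_{>i+1}$, write

$$Y(T,U)=\{z\}\cup B_{<i}\cup T\cup U\cup S\qquad(T\subseteq B_i,\ U\subseteq B_{i+1}).$$

For each $i$ there are at most $2^{6K_i}$ such sets. Consider the following two rules for $Y=Y(T,U)$.

**Rule 1.** Let $|T|\ge K_i/2$ and $|U|>t_{i+1}$. If $Y-a-b-x$ is strong for all distinct $a,b\in T$ and all $x\in U$, then $Y$ is strong.

**Rule 2.** Let $|U|\ge K_i/4$. If $Y-x$ is strong for all $x\in U$, then $Y$ has at least $K_i/8$ found facets, and hence is strong.

We claim that each instance of either rule fails with probability at most $2^{-8K_i}$. For Rule 2, consider $K_i/4$ fixed facets $Y-x$. The failure probability is at most $2^{K_i/4}\epsilon^{K_i/8}\le2^{-8K_i}$.

For Rule 1, condition on the levels up to $|Y|-4$, which determine whether its hypothesis holds. Fix disjoint $T_1,T_2\subseteq T$, each of size $K_i/4$. Call $(a,b)\in T_1\times T_2$ *good* if $Y-a-b$ has an open join between two found facets of the form $Y-a-b-x$ with $x\in U$. Different pairs use different joins, so these events are independent.

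By Markov's inequality, more than $|U|/2$ of these facets are found with probability at least $1/2$. Since $|U|\ge2$ and $|U|\ge r2^{-i-1}$, (1) shows that a pair is good with probability at least

$$\tfrac12\big(1-e^{-p|U|^2/16}\big)\ge4^{-i}/256.$$

For fixed $a$, the expected number of good pairs $(a,b)$ is therefore at least $Ar/1024=2u$. There are at least $u$ of them, except with probability $e^{-u/4}\le\epsilon$.

Call $a$ *good* if $Y-a$ has an open join between two facets that come from good pairs $(a,b)$. In that case $Y-a$ is found. The items of $T_1$ are good independently, each with probability at least $1-2\epsilon$. If $Y$ is not strong, then at least $K_i/8$ of them are not good. This has probability at most $2^{K_i/4}(2\epsilon)^{K_i/8}\le2^{-8K_i}$, which proves the claim.

By a union bound, all instances of both rules hold, except with probability $\sum_i2\cdot2^{-2K_i}=o(1)$.

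*Induction over the blocks.* Assume that the rules hold. We prove the following for $0\le i\le m$:

$$\{z\}\cup B_{<i}\cup T\cup S\ \text{ is strong for all }T\subseteq B_i\text{ and all sparse }S\subseteq B_{>i}.\tag{4}$$

For $i=0$ these sets lie in $\mathcal P$. Assume (4) for some $i<m$, and fix a sparse $S\subseteq B_{>i+1}$. Then $Y(T,U)$ is strong whenever $|U|\le t_{i+1}$.

By Rule 1 and induction on $|U|$, it is also strong whenever $|T|\ge K_i/2+2|U|$. In particular, $Y(B_i,U)$ is strong for $|U|\le K_i/4$. Rule 2 extends this to all larger $U$, which gives (4) for $i+1$.

*From strong to found.* Let $Y=\{z\}\cup Z\cup T$, where $T\subseteq B$ and $|T|\ge K/2$. By (4) with $i=m$, the facets $Y-a$ with $a\in T$ are strong. The calculation for Rule 2 shows that the probability that they are all strong while fewer than $K/8$ are found is at most $2^{-8K}$. By (1), the probability that at least $K/8$ are found while $Y$ is missed is at most $e^{-pK^2/256}$. Since $pK\ge r^9$, the sum of these bounds over all $T$ is $o(1)$. ∎

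### Proof of Lemma 8

Put $n=|B|+|P|$. We define two events, and estimate them using only joins of sets that contain $Z$ and at least two items of $P$.

*Small sets.* Let $H\subseteq B$ with $|H|\le2s$, let $S\subseteq P$ with $|S|\le s$, and let $x,x'\in S$ be distinct. Put $Y=Z\cup(B\setminus H)\cup S$, and fix disjoint $s$-subsets $B',B''$ of $B\setminus H$.

- Call $(a,b)\in B'\times B''$ *good* if $(Y-a-b;x,x')$ is open.
- Call $a\in B'$ *good* if $(Y-a;b,b')$ is open for some good pairs $(a,b)$ and $(a,b')$.

Let $E_1$ be the event that, for every choice of $(H,S,x,x')$, some join $(Y;a,a')$ with good $a,a'$ is open. On $E_1$, the set $Y$ is found whenever all the sets $Y-a-b-x$ and $Y-a-b-x'$ are found.

A given $a$ lies in fewer than $ps/2$ good pairs with probability at most $e^{-ps/8}$. Otherwise, by (1), it fails to be good with probability at most $e^{-p^3s^2/16}\le e^{-ps/8}$. These events are independent for different $a$. So at least $s/2$ items of $B'$ fail to be good with probability at most $2^s(2e^{-ps/8})^{s/2}$.

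One more application of (1) bounds the failure probability of a single choice by $4^se^{-ps^2/16}$. There are at most $n^{3s+2}$ choices, so $\Pr[\overline{E_1}]\le n^{5s}e^{-ps^2/16}$.

*Large sets.* Let $E_2$ be the event that, for every $S\subseteq P$ with $|S|>s$, the set $Z\cup B\cup S$ is found whenever at least $|S|/2$ of its facets are found. By (1),

$$\Pr[\overline{E_2}]\le\sum_{j>s}n^je^{-pj^2/16}\le n^se^{-ps^2/16}.$$

Since $ps\ge200\ln n$, the two failure probabilities add up to at most $n^{6s}e^{-ps^2/16}\le e^{-ps^2/32}$.

Suppose that both events hold, and let $\mathcal F$ be admissible. By induction on $|S|$, every $S\in\mathcal F$ with $|S|\le s$ is $2(s-|S|)$-anchored. Indeed, either $S$ is $2s$-anchored, or it has two facets $S-x,S-x'\in\mathcal F$ and $E_1$ applies. For $|S|>s$, induction and $E_2$ show that $Z\cup B\cup S$ is found. ∎

### Proof of Lemma 9

Write $D=Z\cup B$ as in Lemma 7, and put $\beta=e^{-pK^2/512}$. Condition also on the joins of subsets of $D$. The items $z\in V$ are now $K/2$-anchored at $(Z,B)$ independently, each with probability at least $e^{-\sqrt{\ln l}}$. By the Chernoff bound, at least $4\lceil\ln^2l\rceil+2\lceil l^{0.8}\rceil$ of them are anchored, except with probability at most $\beta$.

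Expose the joins of the subsets of $D+z$ for all $z\in V$. Let $M$ consist of the first $4\lceil\ln^2l\rceil$ anchored items. For each other anchored item $a$, apply Lemma 8 to $(Z,B)$ with $P=M+a$ and $s=K/4$. Its hypothesis holds because $p^2s\ge r^7/4$ and $\ln(K+|M|+1)=O(r)$, and it permits the conditioning made so far.

The family of all nonempty subsets of $M+a$ is admissible. So $a$ satisfies (N1), except with probability $\beta$. By Markov's inequality, at least half of these items $a$ satisfy (N1), except with probability $2\beta$. Choose $Q$ among them.

Finally, apply Lemma 8 to $(D,M)$ with $P=V\setminus M$ and $s=|M|/4$. This triple does not depend on $Q$. The lemma's conclusion fails with probability at most $\beta$, because $|M|\ge K$. By (N1), the family of nonempty subsets of $Q$ is admissible, and (N2) follows. ∎

### Proof of Lemma 10

We first need a bound that does not depend on the dimension of a cube.

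**Lemma 13.** *If the edges of a cube are retained independently with probability $\rho>0$, then a retained monotone path joins its bottom to its top with probability at least $e^{-1/\rho}$.*

*Proof.* Let $n$ be the dimension, and let $J$ count the edges that a uniformly random monotone path shares with a fixed one. By the second moment method, the probability in question is at least $1/\mathbb E[\rho^{-J}]$. Any $j$ given edges of the fixed path lie on the random path with probability at most $(n-j)!/n!$. Hence

$$\mathbb E[\rho^{-J}]=\sum_j(1/\rho-1)^j\,\mathbb E\binom Jj\le\sum_j\frac{\rho^{-j}}{j!}=e^{1/\rho}.\qquad∎$$

Put $Z_*=D\cup M$, and fix a neighbour $z\notin D\cup V$ of $y$. For $w\in Y\subseteq Z_*\cup Q$, call the edge from $Y-w$ to $Y$ *passable* if both joins

$$(Y+z;\,w,z)\qquad\text{and}\qquad(Y+z+y;\,w,y)$$

are open. None of these joins has been exposed, and they are distinct for distinct triples $(Y,w,z)$. So the edges are passable independently with probability $p^2$, and independently for different $z$.

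Suppose that a path of passable edges leads from $\emptyset$ to $Y$, and that all its nonempty sets are found. Since $\{z\}$ and $\{y,z\}$ are found, induction along the path shows that $Y+z$ and $Y+z+y$ are found.

Fix $T\subseteq Q$ with $|Q\setminus T|\le2s_*$. Choose distinct items $a_1,\dots,a_t,b_1,\dots,b_t$ of $T$, where $t=\lfloor|Q|/3\rfloor$. *Route $i$* from $\emptyset$ to $Z_*\cup T$ has five phases.

1. Go from $\emptyset$ to $\{a_i\}$, and then to $D+a_i$ along a fixed chain of found sets. Such a chain exists by (N1) and Lemma 1.
2. Add the items of $M$, in any order.
3. Add the items $b_j$ with $j\ne i$, in any order.
4. Add the remaining items of $T-b_i$, in any order.
5. Add $b_i$.

By (N1) and (N2), all nonempty sets on these routes are found.

Different routes have no edge in common. The upper end of an edge shared by routes $i\ne i'$ would contain both $a_i$ and $a_{i'}$. The edge would then lie in phase 4 or 5 of both routes. But in those phases, the lower end of an edge of route $i$ omits $b_i$ and no other $b_j$.

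Applying Lemma 13 to phases 2, 3 and 4, each route contains a passable path with probability at least

$$p^{2(|D|+2)}e^{-3/p^2}=l^{-o(1)},$$

since $|D|\le2r^{12}$ and $p\ge r^{-2}$. So all $t$ routes fail with probability at most $\exp(-l^{0.8-o(1)})$.

There are at most $l^{2s_*}$ choices of $T$. Hence, with probability at least $1-\eta$, every $T$ has a passable route, and then $z$ is a helper. Independence over $z$ completes the proof. ∎

### Proof of Theorem 11

Take $C=16A^2$, so that $p\ge r^{-2}$ for large $l$. The probability that some item is isolated lies between $l\delta^{l-1}-\binom l2\delta^{2l-3}$ and $l\delta^{l-1}$. It is therefore $(1+o(1))\,l\delta^{l-1}$. By Lemma 1, it suffices to prove the second assertion of the theorem.

Fix two disjoint sets $V,V'$ of size $\lceil l^{0.9}\rceil$. Assign to each of them $\lfloor l/(5K)\rfloor$ sets $D$ of size $K+K'$, with all of these sets disjoint from each other and from $V\cup V'$. Call each resulting pair a *trial*, and call the union of its two sets its *territory*. A territory has at most $2l^{0.9}$ items. In each trial that has a nucleus, select the first one in a fixed order.

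We exclude four events, each of probability $o(\delta^l)$.

**(i)** *No trial with $V$ has a nucleus, or no trial with $V'$ has one.* Given the joins of subsets of $V$, the trials with $V$ are independent. By Lemma 9, they all fail with probability $\exp(-\Omega(pKl))\le e^{-rl}$, and the same holds for $V'$. This is $o(\delta^l)$, because $r\to\infty$ and $\delta\ge\delta_0$.

**(ii)** *Two items each have at most $4l^{0.9}$ neighbours.* Two items take part in $2l-3$ joins of level 2. So this event has probability at most

$$l^2(2l)^{8l^{0.9}+1}\,\delta^{2l-3-8l^{0.9}}.$$

This is $o(\delta^l)$, because $\delta^{l/2}\le e^{-l/(2r^2)}$.

**(iii)** *In some trial with a nucleus, a non-isolated item $y\notin D\cup M\cup Q$ has at least half of its neighbours outside the territory, but has no helper.* Let $\deg y$ be the number of neighbours of $y$. By Lemma 10, for a given trial and item the probability is at most

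$$\mathbb E\big[\eta^{(\deg y)/2};\ \deg y\ge1\big]=(\delta+p\sqrt\eta)^{l-1}-\delta^{l-1}\le2l\sqrt\eta\;\delta^{l-2}.$$

There are at most $l^2$ choices of trial and item, so the sum is $o(\delta^l)$.

**(iv)** *The conclusion of Lemma 8 with $s=s_*$ fails for some partition $(Z,B,P)$ of $X$ with $|B|=\lceil l^{0.8}\rceil$.* This has probability at most $3^l\exp(-pl^{1.2}/32)=o(\delta^l)$.

Now assume that none of these events occurs and that no item is isolated. By (i), there are two trials with nuclei and with disjoint territories. An item with more than half of its neighbours in a territory has at most $4l^{0.9}$ neighbours. By (ii) there is at most one such item, and it cannot have more than half of its neighbours in both territories. So in one of the two trials, every item has at least half of its neighbours outside the territory.

For that trial, put $Z_*=D\cup M$ and $P=X\setminus(Z_*\cup Q)$. By (iii), every $y\in P$ has a helper $z(y)\in P$. From now on, *anchored* means $2s_*$-anchored at $(Z_*,Q)$.

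Let $\mathcal F$ consist of the nonempty sets $S\subseteq P$ such that $z(y)\in S$ whenever $y\in S$ and $\{y\}$ is not anchored. We check that $\mathcal F$ is admissible.

- A singleton in $\mathcal F$ is anchored.
- A pair in $\mathcal F$ either has the form $\{y,z(y)\}$, and so is anchored, or consists of two anchored items, and so has two facets in $\mathcal F$.
- Let $|S|\ge3$. The only items whose removal takes $S$ out of $\mathcal F$ are helpers of its non-anchored items. These helpers are anchored, and they are at most as numerous as the non-anchored items. So at least $\lceil|S|/2\rceil\ge2$ facets of $S$ lie in $\mathcal F$.

Since $P\in\mathcal F$ and (iv) does not occur, $X=Z_*\cup Q\cup P$ is found. ∎
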